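# A STRONG APPROXIMATION FOR THE ASYMPTOTIC EXPANSION OF THE EMPIRICAL PROCESS OF LONG-MEMORY MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

> Let $X_n=\sum_{j\ge1}a_j\varepsilon_{n-j}$, where the $\varepsilon_i$ are iid with mean 0 and finite positive variance and the $a_j$ are regularly varying with index $-\beta$, $1/2<\beta<1$. The innovations need not have a density and may be discrete. Let $S_{N,p}(x)$ be the remainder in the Ho–Hsing expansion of $\sum_{n\le N}I(X_n\le x)$ to an order $p$ with $(p+1)(2\beta-1)>1$, and put $\Psi(z)=\sum_j(|a_jz|\wedge a_j^2z^2)$. We find $s_0=s_0(\beta,p)>2$ such that, for $2<s<s_0$, a Kiefer process $K$ with
> $$\sup_x|S_{N,p}(x)-K(x,N)|=o(N^{1/s})\quad\text{a.s.}$$
> exists if and only if $E\Psi(\varepsilon_0)^s<\infty$. The remainder obeys a uniform law of the iterated logarithm, with an identified positive constant, if and only if $E\Psi(\varepsilon_0)^2<\infty$. For $a_j\sim cj^{-\beta}$ these conditions read $E|\varepsilon_0|^{s/\beta}<\infty$ and $E|\varepsilon_0|^{2/\beta}<\infty$.

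*Key words and phrases.* Empirical process, Kiefer process, law of the iterated logarithm, long-range dependence, strong approximation.

## 1. Introduction

Let $\varepsilon$ and $\varepsilon_i$, $i\in\mathbb Z$, be iid with distribution $G$, mean zero and finite positive variance. Let $a_j=j^{-\beta}L(j)$, where $1/2<\beta<1$ and $L$ is slowly varying and eventually positive. The moving average
$$X_n=\sum_{j\ge1}a_j\varepsilon_{n-j}$$
then has long memory. Its distribution function $F$ is infinitely differentiable for every such $G$ (Lemma 5.1), and we write $f=F'$. Put $U_{n,0}=1$,
$$U_{n,r}=\sum_{1\le j_1<\dots<j_r}\prod_{l=1}^ra_{j_l}\varepsilon_{n-j_l},\qquad Y_{N,r}=\sum_{n=1}^NU_{n,r},$$
and
$$S_{N,p}(x)=\sum_{n=1}^NI(X_n\le x)-\sum_{r=0}^p(-1)^rF^{(r)}(x)Y_{N,r}.$$
Our subject is the almost sure behavior of this remainder once all the long-memory terms have been removed. Section 2 contains the results and an informal account of the mechanism behind them. Section 3 applies them to the Kolmogorov–Smirnov statistic and to partial sums, and Section 4 to quantiles. The proofs are collected in Section 5.

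The expansion is due to Ho and Hsing (1996), following the Gaussian theory of Dehling and Taqqu (1989). They assume $E\varepsilon^4<\infty$, that $G$ has $p+3$ bounded, continuous and integrable derivatives, and that $p<(2\beta-1)^{-1}$. With $\sigma_{N,p}^2=\operatorname{Var}Y_{N,p}$, they prove
$$\sup_x|S_{N,p}(x)|=o(N^{-\lambda}\sigma_{N,p})\ \text{ a.s.},\qquad \lambda<(\beta-\tfrac12)\wedge\bigl(\tfrac12-p(\beta-\tfrac12)\bigr).\tag{1.1}$$
At best this gives an error $o(N^{1/2+\zeta})$ for every $\zeta>0$. In their Remark 2.3 they conjecture that the smoothness of $G$ can be removed or relaxed.

Koul and Surgailis (2002) and Giraitis and Surgailis (2002) developed the expansion and its first-order case under other moment and regularity conditions on $G$. Ho and Hsing (1997) proved a central limit theorem for the remainder associated with a single function. The work closest to ours is Wu (2003). For $(p+1)(2\beta-1)>1$, under smoothness conditions and at least four moments, he showed that $N^{-1/2}S_{N,p}$ has a Gaussian weak limit and that $E\sup_x|S_{N,p}(x)|^2=O(N\log^2N)$. This yields the almost sure rate $N^{1/2}(\log N)^{5/2}(\log\log N)^{3/4}$; see Csörgő and Kulik (2008). Surgailis (2004) discovered that innovations with tail index between 2 and $2/\beta$ can produce stable limits for sums of bounded functions of $X_n$. Some moment condition beyond finite variance is therefore to be expected.

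Under weak dependence the empirical process itself can be approximated by a Kiefer process; see Berkes and Philipp (1977), Berkes, Hörmann and Schauer (2009) and Dedecker, Merlevède and Rio (2013). Wu (2007) and Berkes, Liu and Wu (2014) give strong approximations for real-valued sums. The empirical process theorems do not apply to $\{X_n\}$, and we know of no strong approximation for the process $S_{N,p}$.

We show that, for $(p+1)(2\beta-1)>1$, the expansion has one more term, a Kiefer process. Under the assumptions of Ho and Hsing, including it reduces the error to a power of $N$ strictly below $N^{1/2}$. For powers close to $1/2$ we find the moment condition that is necessary and sufficient for each rate. No regularity of $G$ is used.

## 2. Main results

The assumptions on $G$ and $a_j$ from Section 1 remain in force, and $p$ is a fixed integer with
$$(p+1)(2\beta-1)>1.\tag{2.1}$$
The smallest choice is $p=\lfloor(2\beta-1)^{-1}\rfloor$. Define
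$$\Psi(z)=\sum_{j\ge1}\bigl(|a_jz|\wedge a_j^2z^2\bigr).$$
This function is even, continuous and increasing in $|z|$. By Karamata's theorem, for each $w>0$,
$$\Psi(w/a_j)\sim\Bigl(\frac1{1-\beta}+\frac1{2\beta-1}\Bigr)w^{1/\beta}j,\qquad j\to\infty,\tag{2.2}$$
so $\Psi$ is regularly varying with index $1/\beta$.

A *Kiefer process with covariance* $\Gamma$ is a centered Gaussian field with $EK(x,u)K(y,v)=(u\wedge v)\Gamma(x,y)$ for which $u\mapsto K(\cdot,u)$ is continuous from $[0,\infty)$ into $C_0(\mathbb R)$. We allow the probability space to be extended.

**THEOREM 2.1.** *Assume* (2.1). *There is $s_0>2$, depending only on $\beta$ and $p$, such that for $2<s<s_0$ the following are equivalent:*

(i) $E\Psi(\varepsilon)^s<\infty$;

(ii) *there is a Kiefer process $K$ such that, with probability 1 and uniformly in $x\in\mathbb R$,*
$$\sum_{n=1}^NI(X_n\le x)=\sum_{r=0}^p(-1)^rF^{(r)}(x)Y_{N,r}+K(x,N)+o(N^{1/s}).$$

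*Under* (i), *$K$ can be taken with the covariance $\Gamma$ of Theorem* 2.2.

**THEOREM 2.2.** *Assume* (2.1).

(a) *If $E\Psi(\varepsilon)^2<\infty$, then $E\sup_x|S_{N,p}(x)|^2=O(N)$, and*
$$\Gamma(x,y)=\lim_{N\to\infty}N^{-1}ES_{N,p}(x)S_{N,p}(y)$$
*exists and is not identically zero. There is a Kiefer process $K$ with covariance $\Gamma$ such that $\sup_x|S_{N,p}(x)-K(x,N)|=o(\sqrt{N\log\log N})$ a.s., and*
$$\limsup_{N\to\infty}\frac{\sup_x|S_{N,p}(x)|}{\sqrt{2N\log\log N}}=\sup_x\Gamma(x,x)^{1/2}\in(0,\infty)\quad\text{a.s.}\tag{2.3}$$

(b) *If $E\Psi(\varepsilon)^2=\infty$, the upper limit in* (2.3) *is a.s. infinite.*

REMARK 2.1. These statements have the form of the theorems of Strassen (1964, 1966), Komlós, Major and Tusnády (1976) and Major (1976) for iid sums, with $\Psi(\varepsilon)$ as the summand. A fourth moment implies (i) for all $s<4\beta$, and $4\beta>2$. Thus the theorems cover every innovation law admitted by Ho and Hsing, as well as, for instance, $\varepsilon=\pm1$.

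REMARK 2.2. Our $s_0$ is close to 2 and has not been optimized. The implication (ii)$\Rightarrow$(i) is proved for all $s>2$. We do not determine the largest range in which the converse holds.

REMARK 2.3. The shorter expansions follow from the full one. Put $d_r=(1-r(\beta-1/2))\vee\frac12$. The bound $|EU_{0,r}U_{n,r}|\le(\sum_j|a_ja_{j+n}|)^r\operatorname{Var}(\varepsilon)^r$, the dyadic maximal inequality [Wu (2007), Proposition 1] and the Borel–Cantelli lemma give, for $r\ge1$ and $\zeta>0$,
$$Y_{N,r}=O(N^{d_r+\zeta})\quad\text{in }L^2\text{ and a.s.}\tag{2.4}$$
If $E\Psi(\varepsilon)^2<\infty$ and $p'<(2\beta-1)^{-1}$, Theorem 2.2 therefore gives $\sup_x|S_{N,p'}(x)|=O(N^{d_{p'+1}+\zeta})$ in $L^2$ and a.s. This contains Theorems 2.1 and 2.2 of Ho and Hsing (1996), with their smoothness assumption removed.

We describe the two main ideas informally; the proofs do not rely on this description. First, an innovation of large size $z$ displaces about $\Psi(z)$ observations by an amount of order at least one. The polynomial terms cannot reproduce the saturation of the indicator, so the remainder contains a sum of independent terms of size $\Psi(\varepsilon_i)$.

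Second, consider the part of $I(X_n\le x)$ at frequencies near $T$. It is a bump of width $1/T$, and it forgets the past after about $\ell=T^{1/\beta}$ steps, even when $G$ is discrete. A block of $\ell$ observations hits the bump about $\ell/T$ times. These frequencies thus contribute about $(N/\ell)^{1/2}\ell/T=N^{1/2}T^{1/(2\beta)-1}$, which decays in $T$ because $\beta>1/2$. Only frequencies below a small power of $N$ then need to be coupled.

## 3. Kolmogorov–Smirnov statistic and partial sums

In this section and the next, assume $E\Psi(\varepsilon)^s<\infty$ for some $s\in(2,s_0)$, and let $K$ be the process constructed in Theorem 2.1. Write $\bar X_N=Y_{N,1}/N$, let $F_N$ be the empirical distribution function, and let $\hat F_N(x)=F_N(x+\bar X_N)$ be that of the centered sample.

**THEOREM 3.1.** *If $\beta>3/4$ and $p=1$, then for some $\delta>0$,*
$$\sup_x\bigl|N(\hat F_N(x)-F(x))-K(x,N)\bigr|=O(N^{1/2-\delta})\quad\text{a.s.}$$

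Hence $N^{1/2}\sup_x|\hat F_N(x)-F(x)|\to_d\sup_x|K(x,1)|$, and (2.3) holds with $N(\hat F_N-F)$ in place of $S_{N,1}$. See Kulik (2009) for weak limits with estimated parameters and smooth $G$.

For general $\beta$ and $p$ as in (2.1), let $H(y)=\int I(y\le x)\,\mu(dx)$, where $\mu$ is a signed measure, and let $H_\infty(v)=EH(X_n+v)$. Integrating (ii) against $\mu$ gives
$$\sum_{n=1}^NH(X_n)=\sum_{r=0}^pH_\infty^{(r)}(0)Y_{N,r}+\int K(x,N)\,\mu(dx)+o(N^{1/s})\quad\text{a.s.},$$
uniformly over all $\mu$ of total variation at most 1.

## 4. A Bahadur-type representation

Let $Q$ and $Q_N$ be the quantile functions of $F$ and $F_N$, and put
$$H_N(x)=N^{-1}\sum_{r=0}^p(-1)^rF^{(r)}(x)Y_{N,r}.$$

**THEOREM 4.1.** *Let $0<y_0<y_1<1$, and suppose $f>0$ on a compact interval $I$ whose interior contains $[Q(y_0),Q(y_1)]$. Almost surely, for large $N$ and all $y\in[y_0,y_1]$, the equation $H_N(x)=y$ has a unique root $\tilde Q_N(y)$ in $I$. Moreover, for some $\delta>0$,*
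$$\sup_{y_0\le y\le y_1}\Bigl|Q_N(y)-\tilde Q_N(y)+\frac{K(Q(y),N)}{Nf(Q(y))}\Bigr|=O(N^{-1/2-\delta})\quad\text{a.s.}$$

## 5. Proofs

Rescale so that $E\varepsilon^2=1$. Constants $C$ and $c>0$ may change from line to line. When $c$ appears as an exponent, it depends only on $\beta$ and $p$. We write $\|\cdot\|_k$ for the norm of $L^k(P)$, $|\cdot|_\infty$ for the supremum over $x$, $|\cdot|_1$ for the norm of $L^1(dt)$, and $Z^\circ=Z-EZ$.

Let $X_{n,j}=\sum_{l\le j}a_l\varepsilon_{n-l}$ and $\tilde X_{n,j}=X_n-X_{n,j}$. The characteristic functions of $\varepsilon$, $X_n$, $X_{n,j}$ and $\tilde X_{n,j}$ are $g$, $\varphi$, $\varphi_j$ and $\tilde\varphi_j$.

Fix $b\in(1/2,\beta)$ and $q\in(2,2/\beta)$ with
$$(p+1)(2b-1)>1,\qquad b(q+2)>3,\qquad 2b+q/4>2.\tag{5.1}$$
This is possible because all three inequalities hold at $b=\beta$, $q=2/\beta$. Note that $|a_j|\le Cj^{-b}$ and $q<4$. Lemmas 5.2, 5.4 and 5.5 and Proposition 5.8 assume
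$$E|\varepsilon|^q<\infty,\tag{5.2}$$
which holds if $E\Psi(\varepsilon)^s<\infty$ for some $s>q\beta$, in particular for $s=2$.

Put $q_*=q\wedge3$ and $\kappa=1/2-1/q_*$, and fix $0<\alpha<\min(1/2,\,1/\beta-1,\,q/2-1)$. Since $\Psi$ is a multiple of $z^2$ near zero, Potter's bounds give
$$\Psi(z)\le Cz^2,\qquad\Psi(hz)\le Ch^{1+\alpha}\Psi(z),\quad0<h\le1.\tag{5.3}$$

**LEMMA 5.1.** *For every $k$, $|\varphi_j(t)|\le C_k(1+|t|)^{-k}$ when $|t|\le j^b$. Hence $\varphi$ decreases faster than any power, and $F^{(r)}\in C_0(\mathbb R)$ for $r\ge1$. Also,*
$$\sup_xP(|X_{n,j}-x|\le h)\le C(h+j^{-b}),\qquad h>0.\tag{5.4}$$

PROOF. Near zero, $|g(v)|\le e^{-v^2/4}$. Let $|t|$ be large and $J=\lfloor|t|^{1/b}\rfloor\le j$. For $J/2<l\le J$, the number $|a_lt|$ is small because $b<\beta$, and $a_l^2\ge J^{-2}$ because $\beta<1$. Thus
$$|\varphi_j(t)|\le e^{-t^2/(8J)}\le\exp(-|t|^{2-1/b}/8),$$
and $2-1/b>0$. Next, $|\varphi|\le|\varphi_j|$ for all $j$. Finally, Esseen's (1968) inequality bounds the left side of (5.4) by $Ch\int_{|t|\le1/h}|\varphi_j(t)|\,dt$. Apply it with $h\vee j^{-b}$ in place of $h$. $\square$

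**Projections and Gaussian counterparts.** Embed each $\varepsilon_i$ in an iid sequence $\boldsymbol\varepsilon_i=(\varepsilon_i,\varepsilon_i',\varepsilon_i'',\dots)$, independently over $i$. The extra coordinates are used only in Proposition 5.8. Let $\mathcal F_i=\sigma(\boldsymbol\varepsilon_l:l<i)$ and $P_i=E(\cdot|\mathcal F_{i+1})-E(\cdot|\mathcal F_i)$.

Let $Z_n(t)$ be a fixed, centered, complex-valued measurable function of $t$ and $\boldsymbol\varepsilon_{n-1},\boldsymbol\varepsilon_{n-2},\dots$. Set
$$\mathcal D(Z)=\int\sum_{j\ge1}\|P_{n-j}Z_n(t)\|_2\,dt,\qquad D_Z(t)=\sum_{j\ge1}P_0Z_j(t).$$
On an auxiliary space, let $\mathcal B(D,u)$ be a centered Gaussian field, linear in real $D\in L^2(P)$, with covariance $(u\wedge v)EDD'$. Extend it linearly to complex $D$. If $\mathcal D(Z)<\infty$, put $B_Z(t,u)=\mathcal B(D_Z(t),u)$, in a version that is measurable in $t$ and continuous in $u$.

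For each $j$, $\sum_{i\le n}P_{i-j}Z_i(t)$ is a martingale in $n$. The inequalities of Doob and Minkowski therefore give
$$\Bigl\|\max_{n\le N}\Bigl|\sum_{i\le n}Z_i\Bigr|_1\Bigr\|_2\le2\sqrt N\,\mathcal D(Z),\qquad\Bigl\|\sup_{u\le N}|B_Z(\cdot,u)|_1\Bigr\|_k\le C\sqrt{kN}\,\mathcal D(Z),\quad k\ge2.\tag{5.5}$$

For $Z\in L^1(dt)$ define
$$\mathcal JZ(x)=\frac{\mathrm i}{2\pi}\int e^{-\mathrm itx}Z(t)\,dt.$$
Then $\mathcal J$ is injective and $|\mathcal JZ|_\infty\le|Z|_1$. We apply it only to functions with $Z(-t)=-\overline{Z(t)}$, for which $\mathcal JZ$ is real and belongs to $C_0(\mathbb R)$.

We use the central limit theorem of Hannan (1973) in the following form. If $\mathcal D(Z)<\infty$, the finite-dimensional distributions and covariances of $N^{-1/2}\sum_{n\le Nu}\mathcal JZ_n(x)$ converge to those of $\mathcal JB_Z(x,u)$. Indeed, keeping finitely many $j$ gives a stationary ergodic martingale up to $O(1)$ in $L^2$, and (5.5) controls the other $j$.

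**Separating the large innovations.** Let $e(t,z)=(e^{\mathrm itz}-1-\mathrm itz)/t=\mathrm i\int_0^z(e^{\mathrm itv}-1)\,dv$. Then $e(0,z)=0$ and
$$|e(t,z)-e(t',z)|\le2|z|\wedge|t-t'|z^2\le2|t-t'|^\alpha|z|^{1+\alpha}.\tag{5.6}$$
Define
$$h_j(t,z)=e(t,a_jz)I(z^2>j),\qquad\eta(t,z)=\varphi(t)\sum_jh_j(t,z),\qquad\eta_n(t)=\eta(t,\varepsilon_{n-1})^\circ.$$
Since $\varphi$ is Lipschitz and rapidly decreasing, $(1+|t|)^k|\varphi(t)-\varphi(t')|\le C_k|t-t'|^{1/2}$ for $|t-t'|\le1$. With (5.3) and (5.6) this gives, for $|t-t'|\le1$,
$$|\eta(t,z)|\le C\Psi(z)(1+|t|)^{-2},\qquad|\eta(t,z)-\eta(t',z)|\le C\Psi(z)|t-t'|^\alpha.\tag{5.7}$$
For the second bound, note that $\sum_j(2|a_jz|\wedge ha_j^2z^2)\le2\Psi(hz)/h$. Next put
$$v_n(t)=\varphi(t)\sum_jh_j(t,\varepsilon_{n-j})^\circ,\qquad\Lambda_n(t)=\varphi(t)\sum_{r=1}^p\mathrm i^rt^{r-1}U_{n,r}+v_n(t),$$
$$W_n(t)=t^{-1}\bigl(e^{\mathrm itX_n}-\varphi(t)\bigr)-\Lambda_n(t),\qquad V_N=\sum_{n\le N}v_n,\qquad R_N=S_{N,p}-\mathcal JV_N.$$
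By Fourier inversion, the $n$th summand of $R_N(x)$ is $I(X_n\le x)-F(x)-\mathcal J\Lambda_n(x)$. Also $\|\Lambda_n(t)\|_2\le C(1+|t|)^{p-1}|\varphi(t)|$.

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$. Let $\psi$ be its inverse Fourier transform, and put $\chi_T(t)=\chi(t/T)$ and $\psi_T(x)=T\psi(Tx)$. Throughout, $T\in\{1,2,4,\dots\}$. Then
$$R_N*\psi_T=\mathcal J\Bigl(\chi_T\sum_{n\le N}W_n\Bigr).$$

The next lemma is a Fourier version of the recursive martingale expansion of Ho and Hsing (1996, 1997) and Wu (2003). Let $W_n^{(m)}=E(W_n|\varepsilon_{n-1},\dots,\varepsilon_{n-m})$.

**LEMMA 5.2.** *Under* (5.2), *for $|t-t'|\le1$,*
$$\|P_{n-j}W_n(t)\|_2\le C|\varphi_{j-1}(t)|(1+|t|)^{p+2}j^{-1-c},\tag{5.8}$$
$$\|W_n(t)\|_q\le C,\qquad\|W_n(t)-W_n(t')\|_2\le C|t-t'|^\alpha,\tag{5.9}$$
$$\mathcal D\bigl(\chi_T(W-W^{(m)})\bigr)\le CT^{p+3}m^{-c}.\tag{5.10}$$

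PROOF. Let $U^{(j)}_{n,r}$ be $U_{n,r}$ with all indices restricted to exceed $j$. Put
$$\Delta_{j,k}=e^{\mathrm it\tilde X_{n,j}}-\tilde\varphi_{j-1}(t)\sum_{0\le r<k}(\mathrm it)^rU^{(j)}_{n,r},\qquad e_j=e(t,a_j\varepsilon_{n-j}).$$
By (5.6), $\|e_j\|_2\le C(1+|t|)j^{-bq/2}$. We claim that
$$\|\Delta_{j,k}\|_2\le C(1+|t|)^{k+1}\bigl(j^{-k(b-1/2)}+j^{(1-bq)/2}\bigr).\tag{5.11}$$
This is clear for $k=0$. For $k\ge1$, replacing $\tilde\varphi_{j-1}$ by $\tilde\varphi_j$ changes $\Delta_{j,k}$ by at most $Ca_j^2(1+|t|)^{k+1}$ in $L^2$ and makes it centered. The projection $P_{n-l}$, $l>j$, of the centered variable is
$$t\prod_{j<l'<l}g(a_{l'}t)\,\bigl\{\mathrm ia_l\varepsilon_{n-l}\Delta_{l,k-1}+e_l^\circ e^{\mathrm it\tilde X_{n,l}}\bigr\}.$$
By orthogonality and independence,
$$\|\Delta_{j,k}\|_2\le Ca_j^2(1+|t|)^{k+1}+|t|\Bigl(\sum_{l>j}\bigl(|a_l|\,\|\Delta_{l,k-1}\|_2+\|e_l\|_2\bigr)^2\Bigr)^{1/2},$$
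and (5.11) follows by induction.

The same computation, with $\varphi=\varphi_{j-1}\tilde\varphi_{j-1}$, gives
$$P_{n-j}W_n=\varphi_{j-1}\Bigl\{\mathrm ia_j\varepsilon_{n-j}\Delta_{j,p}+e_j^\circ\Delta_{j,1}+\tilde\varphi_{j-1}\bigl(e_jI(\varepsilon_{n-j}^2\le j)\bigr)^\circ\Bigr\}.$$
The last term has norm at most $|t|a_j^2(E\varepsilon^4I(\varepsilon^2\le j))^{1/2}\le C|t|j^{-2b+1-q/4}$. The braces therefore have norm at most
$$C(1+|t|)^{p+2}\bigl(j^{-1/2-(p+1)(b-1/2)}+j^{-(b(q+2)-1)/2}+j^{-(2b-1+q/4)}\bigr).$$
Now (5.1) gives (5.8).

For (5.9), write $t^{-1}(e^{\mathrm itX_n}-\varphi(t))=(e(t,X_n)+\mathrm iX_n)^\circ$. Burkholder's inequality and induction on $r$ give $\sup_j\|U^{(j)}_{n,r}\|_q<\infty$. They also bound $\|\sum_jh_j(t,\varepsilon_{n-j})^\circ\|_q$ uniformly in $t$. Both claims now follow from (5.6), the inequality $2+2\alpha\le q$ and the bounds on $\varphi$.

Deleting the innovations with lag above $m$ from each term of $W_n$ shows that $\|W_n-W_n^{(m)}\|_2\le C(\sum_{j>m}a_j^2)^{1/2}\le Cm^{1/2-b}$. The conditioning that defines $W_n^{(m)}$ commutes with $P_{n-j}$, so (5.8) also holds for $W_n^{(m)}$. Summing $j^{-1-c}\wedge m^{1/2-b}$ over $j$ and integrating over $|t|\le T$ proves (5.10). $\square$

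For a random function $H(x)$, write $\mathcal N_k(H)=(\int E|H(x)|^k\,dx)^{1/k}$.

**LEMMA 5.3.** *Let $w_n(x)=(1+T|x-X_n|)^{-2}$. For integers $k\ge2$ and $\ell\ge1$,*
$$\mathcal N_k\Bigl(\sum_{n\le\ell}w_n\Bigr)\le C_k(\ell^{1-b}+\ell/T).$$

PROOF. Splitting the line into intervals of length $1/T$ and using (5.4) gives $E(w_n(x)|\mathcal F_{n-j})\le C(T^{-1}+j^{-b})$ for $j\ge1$. Expand the $k$th power over $n_1\le\dots\le n_k$ and condition successively, starting with $n_k$. Each of the last $k-1$ summations contributes at most $1+C\sum_{j\le\ell}(T^{-1}+j^{-b})$. The first contributes $\ell\int w_1(x)\,dx=2\ell/T$. $\square$

**LEMMA 5.4.** *Under* (5.2), *for $T\le N^b$,*
$$\Bigl\|\max_{n\le N}|R_n-R_n*\psi_T|_\infty\Bigr\|_2\le C\sqrt N\,T^{-c}.\tag{5.12}$$

PROOF. Fix an integer $k\ge2$ so large that $1/(2b)-1+1/k<0$. We first show that, for $2T\le N^b$,
$$\Bigl\|\max_{n\le N}|R_n*(\psi_{2T}-\psi_T)|_\infty\Bigr\|_2\le C\sqrt N\,T^{-c}.\tag{5.13}$$
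Put $\ell=\lceil(2T)^{1/b}\rceil\le N$, $\Phi(x)=\int_{-\infty}^x\psi$ and
$$\omega_n(x)=\Phi(2T(x-X_n))-\Phi(T(x-X_n)).$$
Then $|\omega_n|\le Cw_n$. The Fourier transform of $\omega_n$ is $\mathrm i(\chi_{2T}-\chi_T)e^{\mathrm itX_n}/t$, which is supported in $T/2\le|t|\le2T$. The summands in (5.13) are $\xi_n+\mathcal JZ_n$, where
$$\xi_n=\omega_n-E(\omega_n|\mathcal F_{n-\ell}),\qquad Z_n=(\chi_{2T}-\chi_T)\bigl\{t^{-1}\bigl(E(e^{\mathrm itX_n}|\mathcal F_{n-\ell})-\varphi\bigr)-\Lambda_n\bigr\}.$$

For $j>\ell$, the projection $P_{n-j}$ of the braces is $P_{n-j}W_n$. For $j\le\ell$, it is $-P_{n-j}\Lambda_n$. Since $2T\le\ell^b$, (5.8) and Lemma 5.1 give $\mathcal D(Z)\le C/T$. So (5.5) handles $Z_n$.

The Fourier transform of $E(\omega_n|\mathcal F_{n-\ell})$ contains the factor $\varphi_\ell(t)$. By Lemma 5.1 and the Hausdorff–Young inequality, its $L^k(dx)$ norm is at most $C/T$. Lemma 5.3 now gives $\mathcal N_k(\sum_{n\le\ell}|\xi_n|)\le C\ell/T$.

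Group the $\xi_n$ into $M=\lceil N/\ell\rceil$ blocks of length $\ell$. The sum over the $i$th block is $\mathcal F_{i\ell}$-measurable and has conditional mean zero given $\mathcal F_{(i-2)\ell}$. Thus the even and the odd blocks each form a martingale difference sequence. Apply the Burkholder and Doob inequalities for fixed $x$ and integrate in $x$. Allowing for incomplete blocks, we get
$$\mathcal N_k\Bigl(\max_{n\le N}\Bigl|\sum_{i\le n}\xi_i\Bigr|\Bigr)\le C(M^{1/2}+M^{1/k})\frac\ell T\le C\sqrt N\,T^{1/(2b)-1}.$$
Each partial sum $H$ of the $\xi_i$ satisfies $H=H*\psi_{4T}$. Hölder's inequality gives $|H|_\infty\le CT^{1/k}\|H\|_{L^k(dx)}$, and (5.13) follows.

It remains to prove (5.12) when $N^b/2<T\le N^b$, since the other cases then follow by summing (5.13). The summands of $R_n-R_n*\psi_T$ are
$$\bigl(I(X_n\le x)-\Phi(T(x-X_n))\bigr)^\circ-\mathcal J\bigl((1-\chi_T)\Lambda_n\bigr)(x).$$
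The first term is bounded by $C(w_n(x)+1/T)$. The supremum of the second is $O(1/T)$ in $L^2$. The function $H=\sum_{n\le N}w_n$ changes by a factor of at most 4 over a distance $1/T$, so again $|H|_\infty\le CT^{1/k}\|H\|_{L^k(dx)}$. Lemma 5.3 with $\ell=N$ gives the bound $CNT^{-1+1/k}\le C\sqrt N\,T^{1/(2b)-1+1/k}$. $\square$

We can now define the Kiefer process. By (5.8), $\mathcal D(\chi_TW)<\infty$, and we put $K^T=\mathcal JB_{\chi_TW}$. Let $N\to\infty$ in (5.13). The central limit theorem and Fatou's lemma, applied to finite sets of points $(x,u)$, give
$$\Bigl\|\sup_{u\le1}|K^{2T}-K^T|_\infty\Bigr\|_2\le CT^{-c}.$$
Hence $K^T$ converges to a Kiefer process $K_0$. By scaling,
$$\Bigl\|\sup_{u\le N}|K_0(\cdot,u)-K^T(\cdot,u)|_\infty\Bigr\|_2\le C\sqrt N\,T^{-c},\tag{5.14}$$
and $K_0*\psi_T=K^T$. When $E\Psi(\varepsilon)^2<\infty$, (5.7) gives $\mathcal D(\eta)<\infty$, and we put $K_1=K_0+\mathcal JB_\eta$.

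**LEMMA 5.5.** *Under* (5.2),
$$\Bigl|V_N-\sum_{n\le N}\eta_n\Bigr|_1=O\Bigl(N^{1/4}+\max_{0\le i<N}\Psi(\varepsilon_i)\Bigr)\quad\text{a.s.}$$
*If $E\Psi(\varepsilon)^2<\infty$, the left side is $o(\sqrt N)$ in $L^2$.*

PROOF. The difference equals $A_0-A_N$, where $A_N=\varphi\sum_{k\ge1}\sum_{j>k}h_j(\cdot,\varepsilon_{N-k})$. We have
$$|A_N|_1\le C\sum_{k\ge1}\Psi(\varepsilon_{N-k})I(\varepsilon_{N-k}^2>k).$$
Almost surely, only finitely many $i<0$ have $\varepsilon_i^2>|i|$. So $|A_0|_1<\infty$, and the terms with $k>N$ vanish for large $N$. The terms with $\varepsilon_{N-k}^2\le N^{1/8}$ have $k<N^{1/8}$ and contribute at most $CN^{1/4}$.

The events $\{\varepsilon_{N-k}^2>k\vee N^{1/8}\}$, $k\ge1$, are independent. Their probabilities add up to at most $E\varepsilon^2I(\varepsilon^2>N^{1/8})\le CN^{-c}$. The probability that $M$ of them occur is thus at most $(CN^{-c})^M$, which is summable for a large fixed $M$. The Borel–Cantelli lemma gives the first claim.

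For the second, write the difference as a sum over $i$ of centered functions of $\varepsilon_i$. For a given $j$, the term $\pm\varphi h_j(\cdot,\varepsilon_i)^\circ$ occurs for at most $2(j\wedge N)$ values of $i$. The variance at $t$ is therefore at most
$$CN(1+|t|)^{-4}E\Bigl[\Psi(\varepsilon)\sum_j\frac{j\wedge N}N\bigl(|a_j\varepsilon|\wedge a_j^2\varepsilon^2\bigr)\Bigr].$$
The expectation tends to zero by dominated convergence. $\square$

**Coupling.** For $0<\rho\le1$, say that a centered random function $Z$ has *size* $(A,\rho)$ if, for $2\le k\le q_*$ and $|t-t'|\le1$,
$$\|Z(t)\|_k\le A\rho^{1/k}(1+|t|)^{-2},\qquad\|Z(t)-Z(t')\|_2\le A\rho^{1/2}|t-t'|^\alpha.$$
We use the transfer theorem [Kallenberg (2002), Theorem 6.10]: in any coupling on Polish spaces, one variable can be realized as a measurable function of the other and of an independent uniform variable. The use of Wasserstein distances and Lindeberg's method on dyadic blocks follows Dedecker, Merlevède and Rio (2013).

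**LEMMA 5.6.** *There is $\tau\in(2,q_*)$, depending only on $q_*$ and $\alpha$, with the following property. Let $Z_1,\dots,Z_N$ be iid of size $(A,\rho)$. They can be coupled with an $L^1(dt)$-valued Brownian motion $B$, whose real and imaginary parts at time 1 have the covariances of those of $Z_1$, so that*
$$\Bigl\|\max_{n\le N}\Bigl|\sum_{i\le n}Z_i-B(\cdot,n)\Bigr|_1\Bigr\|_\tau\le CA(N\rho)^{1/\tau}.$$

PROOF. First let $\xi_i$ be independent centered vectors in $\mathbb R^d$, and put $\sigma^{q_*}=\sum E|\xi_i|^{q_*}$. We claim that $\sum\xi_i$ can be coupled with a Gaussian vector of the same covariance at mean distance at most $C\sqrt d\,\sigma$.

By Kantorovich–Rubinstein duality, it suffices to compare expectations of a 1-Lipschitz function. Convolving the function with $N(0,\sigma^2I)$ changes it by at most $\sigma\sqrt d$. The smoothed function has second and third directional derivatives bounded by $C/\sigma$ and $C/\sigma^2$. Its second-order Taylor remainder at increment $y$ is therefore at most $C\sigma^{1-q_*}|y|^{q_*}$. Replacing the $\xi_i$ one at a time by Gaussian vectors costs at most $C\sigma$ in total, which proves the claim.

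Now take $A=1$ and put $\nu=N\rho$. By the inequalities of Rosenthal, Doob and Minkowski, over $n$ consecutive indices the maximal $|\cdot|_1$ increment of either process has $L^k$ norm at most
$$C\bigl((n\rho)^{1/2}+(n\rho)^{1/k}\bigr),\qquad2\le k\le q_*.\tag{5.15}$$
If $\nu\le1$, any coupling will therefore do.

Let $\nu>1$ and $J=\lfloor\nu^\gamma\rfloor$, with $\gamma>0$ small. Divide the indices into $J$ runs of length at most $2N/J$. By (5.15), the largest oscillation within a run has mean at most $CJ^{1/q_*}(\nu/J)^{1/2}=C\sqrt\nu\,J^{-\kappa}$.

Divide $[-J,J]$ into cells of length $h=1/\lceil J^{2/\alpha}\rceil$. Replace each function by its value at the left endpoint on each cell, and by zero outside $[-J,J]$. By Doob's inequality, this changes both processes, uniformly in time, by at most $C\sqrt\nu(J^{-1}+Jh^\alpha)\le C\sqrt\nu/J$ in mean.

The step functions are vectors in dimension $d=4J/h$, and $|\cdot|_1$ is at most $\sqrt d$ times the Euclidean norm. Apply the claim independently to each run, with $\sigma\le C\sqrt d\,\nu^{1/q_*}$. Then generate $B$ conditionally on its discretized increments. The total mean error in this step is at most $CJd^{3/2}\nu^{1/2-\kappa}$.

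For small $\gamma$, the maximal coupling error thus has mean at most $C\nu^{1/2-c}$. By (5.15), its $L^{q_*}$ norm is at most $C\sqrt\nu$. Interpolation bounds its $L^{(2+q_*)/2}$ norm by $C\nu^{1/2-c'}$ for some $c'>0$. Choose $\tau\in(2,(2+q_*)/2]$ with $1/\tau\ge1/2-c'$. $\square$

**LEMMA 5.7.** *Let $Z_n$ be a fixed function, of size $(A,1)$, of the iid variables $\zeta_{n-1},\dots,\zeta_{n-m}$, where $\zeta_i$ is a function of $\boldsymbol\varepsilon_i$ and $2m\le\lfloor\sqrt N\rfloor$. A copy of $B_Z$ can be constructed from $\zeta_0,\dots,\zeta_{N-1}$ and an independent uniform variable so that*
$$E\max_{n\le N}\Bigl|\sum_{i\le n}Z_i-B_Z(\cdot,n)\Bigr|_1\le CmAN^{1/4+1/(2\tau)}.$$

PROOF. Let $\ell=\lfloor\sqrt N\rfloor$. For $i\le N/\ell$, form $\tilde Z_i$ from $\sum_{(i-1)\ell<n\le i\ell}Z_n$ by reducing all indices of the $\zeta$'s modulo $\ell$ into $[(i-1)\ell,i\ell)$. The $\tilde Z_i$ are iid. Since $\ell\ge2m$, their covariances are exactly $\ell$ times the sums over all lags of those of $Z_n$. These are the covariances of $B_Z(\cdot,\ell)$.

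The reduction affects fewer than $m$ terms per block, and the other terms split into $m$ independent sequences. So $\tilde Z_i$ has size $(CmA\sqrt\ell,1)$. Lemma 5.6 couples the sums of the $\tilde Z_i$ with $B_Z(\cdot,i\ell)$ with error $CmA\sqrt\ell(N/\ell)^{1/\tau}$.

The differences between the true and the reduced block sums are centered and 1-dependent. They contribute at most $CmA\sqrt{N/\ell}$. Oscillations within blocks, including the last incomplete one, contribute at most $CmA\sqrt\ell(N/\ell)^{1/q_*}$. $\square$

**PROPOSITION 5.8.** *There is $s_0\in(2,3)$, depending only on $\beta$ and $p$, such that the following hold for suitable copies of $K_0$ and $K_1$.*

(a) *Under* (5.2), *$|R_N-K_0(\cdot,N)|_\infty=o(\sqrt N)$ a.s.*

(b) *If $E\Psi(\varepsilon)^s<\infty$ with $2\le s<s_0$, then $|R_N+\mathcal J\sum_{n\le N}\eta_n-K_1(\cdot,N)|_\infty$ is a.s. $o(N^{1/s})$ when $s>2$, and $o(\sqrt{N\log\log N})$ when $s=2$.*

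PROOF. Let $\iota=0$ in case (a) and $\iota=1$ in case (b).

*Step 1: independent layers.* For $l$ so large that $P(\Psi(\varepsilon)\le2^l)\ge1/2$, let $\varepsilon_i^{[l]}$ be the first term of $\boldsymbol\varepsilon_i$ at which $\Psi\le2^l$. Put
$$\pi_i^l=\varepsilon_i^{[l]}I\bigl(\Psi(\varepsilon_i^{[l]})>2^{l-1}\bigr),\qquad\rho_l=P(\pi_i^l\ne0)\le2P(\Psi(\varepsilon)>2^{l-1}).$$
As always in rejection sampling, $\varepsilon_i^{[l]}$ has the law of $\varepsilon$ given $\Psi(\varepsilon)\le2^l$, and it is independent of the list of rejected terms. That list determines $\pi_i^{l'}$ for every $l'>l$. Consequently, for each $\lambda$, the variables $\varepsilon_i^{[\lambda]},\pi_i^{\lambda+1},\pi_i^{\lambda+2},\dots$ are independent.

Let $\theta_n^l(t)=\eta(t,\pi_{n-1}^l)^\circ$. By (5.7), it has size $(C2^l,\rho_l)$; layers with $\rho_l=0$ are ignored.

If $\Psi(\varepsilon_i)\le2^\lambda$, then $\varepsilon_i^{[\lambda]}=\varepsilon_i$ and $\pi_i^l=0$ for all $l>\lambda$. Otherwise $\varepsilon_i$ equals the last nonzero $\pi_i^l$. Hence
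$$\Bigl|\eta(t,\varepsilon_i)-\eta(t,\varepsilon_i^{[\lambda]})-\sum_{l>\lambda}\eta(t,\pi_i^l)\Bigr|\le\frac C{(1+|t|)^2}\sum_{l\ge\lambda}\Psi(\varepsilon_i^{[l]})I(\Psi(\varepsilon_i)>2^l).\tag{5.16}$$
The two factors in each term on the right are independent. In case (b), the sum therefore has $L^2$ norm at most $C2^{-\lambda}$.

*Step 2: the bounded layer.* Let $N=2^k$ with $k$ large, and take
$$T=2^{\lfloor\gamma_1k\rfloor},\qquad m=\lfloor N^{\gamma_2}\rfloor,\qquad\lambda=\lfloor\gamma_3k\rfloor,$$
where $0<\gamma_1<\gamma_2<\gamma_3$ are chosen below. Let $\hat W_n$ be the function $W_n^{(m)}$ evaluated at $\varepsilon_{n-1}^{[\lambda]},\dots,\varepsilon_{n-m}^{[\lambda]}$, and put
$$y_n=\bigl(\chi_T\hat W_n+\iota\,\eta(\cdot,\varepsilon_{n-1}^{[\lambda]})\bigr)^\circ,\qquad Z_n=\chi_TW_n+\iota\eta_n-y_n-\iota\sum_{l>\lambda}\theta_n^l.$$
We have $P(\Psi(\varepsilon)>2^\lambda)\le C2^{-\lambda}$. So for large $k$, the law of the $m$ modified innovations has density at most 2 with respect to that of the original ones. By (5.7) and (5.9), $y_n$ has size $(C(T^2+2^\lambda),1)$.

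Also $P(\hat W_n\ne W_n^{(m)})\le Cm2^{-\lambda}$. Hölder's inequality and (5.9) give $\|\hat W_n(t)-W_n^{(m)}(t)\|_2\le C(m2^{-\lambda})^\kappa$. With (5.10) and (5.16),
$$\mathcal D(Z)\le C\bigl(T^{p+3}m^{-c}+Tm(m2^{-\lambda})^\kappa+2^{-\lambda}\bigr).$$

Choose $\gamma_3$ with $2\gamma_3<1/4-1/(2\tau)$. Then choose $\gamma_2$ with $(1+\kappa)\gamma_2<\kappa\gamma_3$, and finally choose $\gamma_1$ small enough. There is then $\delta\in(0,1/2)$, depending only on $\beta$ and $p$, such that each of the following is $O(N^{1/2-\delta})$: the quantity $\sqrt N\,\mathcal D(Z)$, the bounds (5.12) and (5.14), and the bound of Lemma 5.7 for $y_n$. Set
$$s_0=\tau\wedge(1/2-\delta)^{-1}.$$

*Step 3: coupling on one block.* In case (b), put $\Theta_n=\sum_{l>k/s}\theta_n^l$. In case (a), omit all terms multiplied by $\iota$. By linearity,
$$K_\iota=(K_0-K^T)+\mathcal J\Bigl(B_Z+B_y+\iota\sum_{\lambda<l\le k/s}B_{\theta^l}+\iota B_\Theta\Bigr).$$
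By Step 1, the processes $B_y$ and $B_{\theta^l}$ are independent. Construct $B_y$ from the $\varepsilon_i^{[\lambda]}$, $0\le i<N$, by Lemma 5.7. For $\lambda<l\le k/s$, construct $B_{\theta^l}$ from the $\pi_i^l$, $0\le i<N$, by Lemma 5.6. Use independent uniform variables for these constructions. The resulting processes are independent, so they have the correct joint law. Generate the other Gaussian processes in the display from their conditional law, using one more uniform variable.

This gives a copy of $K_\iota$ on $[0,N]$ that depends only on $\boldsymbol\varepsilon_0,\dots,\boldsymbol\varepsilon_{N-1}$ and the uniform variables. It satisfies
$$\max_{n\le N}\Bigl|R_n+\iota\mathcal J\sum_{i\le n}\eta_i-K_\iota(\cdot,n)\Bigr|_\infty\le\mathcal E_{k,1}+\iota(\mathcal E_{k,2}+\mathcal E_{k,3}+\mathcal E_{k,4}).$$
Here $\mathcal E_{k,1}$ collects the errors of Step 2, and $\mathcal E_{k,2}$ is the coupling error of the layers $\lambda<l\le k/s$. The terms $\mathcal E_{k,3}$ and $\mathcal E_{k,4}$ are the maximal $|\cdot|_1$ norms of $\sum_{i\le n}\Theta_i$ and of $B_\Theta$. By (5.5), (5.7) and Lemma 5.6,
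$$E\mathcal E_{k,1}\le CN^{1/2-\delta},\qquad\|\mathcal E_{k,2}\|_\tau\le C\sum_{\lambda<l\le k/s}2^l(N\rho_l)^{1/\tau},$$
$$E\mathcal E_{k,3}\le CN\sum_{l>k/s}2^l\rho_l,\qquad\|\mathcal E_{k,4}\|_h\le C\Bigl(hN\sum_{l>k/s}4^l\rho_l\Bigr)^{1/2},\quad h\ge2.$$

*Step 4: joining the blocks.* For each large $k$, shift this construction to the observations $2^k<n\le2^{k+1}$, using new uniform variables. The Gaussian pieces depend on disjoint sets of the $\boldsymbol\varepsilon_i$ and are therefore independent. Concatenating them, after an independent initial piece, gives a copy of $K_\iota$. It remains to sum the block errors.

By the Borel–Cantelli lemma, $\mathcal E_{k,1}=o(2^{k/s})$ a.s. for $2\le s<s_0$. This proves (a).

In case (b), $\mu_l=2^{ls}\rho_l$ is summable. We have
$$2^{-k/s}\|\mathcal E_{k,2}\|_\tau\le C\sum_{\lambda<l\le k/s}\mu_l^{1/\tau}\,2^{-(k/s-l)(1-s/\tau)}.$$
Since $s<\tau$, Jensen's inequality with these geometric weights gives
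$$\sum_kE(2^{-k/s}\mathcal E_{k,2})^\tau\le C\sum_l\mu_l.$$
Interchanging the order of summation gives
$$\sum_k2^{-k/s}E\mathcal E_{k,3}\le C\sum_l\mu_l,\qquad\text{and, if }s>2,\qquad\sum_k2^{-2k/s}E\mathcal E_{k,4}^2\le C\sum_l\mu_l.$$
So these errors are $o(2^{k/s})$ a.s.

If $s=2$, then $\sum_{l>k/2}4^l\rho_l\to0$. Markov's inequality with $h=2\log k$ and the Borel–Cantelli lemma give $\mathcal E_{k,4}=o(\sqrt{2^k\log k})$ a.s. Summing over the blocks proves (b). $\square$

The last lemma supplies the necessity of the moment conditions. It does not assume (5.2).

**LEMMA 5.9.** *Let $\ell_N\to\infty$ be integers such that $\sum_NP(\Psi(\varepsilon)>M\ell_N)=\infty$ for every $M$. Then*
$$\limsup_{N\to\infty}\ell_N^{-1}|S_{N+\ell_N,p}-S_{N,p}|_\infty=\infty\quad\text{a.s.}$$

PROOF. Write $\ell=\ell_N$. The functions $F^{(1)},\dots,F^{(p)}$ are linearly independent, as their Fourier transforms show. Hence
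$$|S_{N+\ell,p}-S_{N,p}|_\infty\ge c\Bigl|\sum_{n=N+1}^{N+\ell}X_n\Bigr|-\ell.$$
The sum equals $\varepsilon_N\sum_{j\le\ell}a_j+\Delta_N$, where $\Delta_N$ is independent of $\varepsilon_N$ and $\|\Delta_N\|_2\le\|Y_{\ell,1}\|_2=o(\ell)$. Also $\sum_{j\le\ell}a_j\ge\ell a_\ell$ for large $\ell$.

Fix $M$. By (2.2), the independent events $A_N=\{|\varepsilon_N|a_\ell>M\}$ have $\sum P(A_N)=\infty$. The events $A_N'=A_N\cap\{|\Delta_N|\le\ell\}$ satisfy $P(A_N')=(1-o(1))P(A_N)$, and $P(A_N'\cap A_{N'}')\le P(A_N)P(A_{N'})$ for $N\ne N'$. The lemma of Kochen and Stone (1964) gives
$$P(A_N'\text{ i.o.})\ge\limsup_{n\to\infty}\frac{\bigl(\sum_{N\le n}P(A_N')\bigr)^2}{\sum_{N,N'\le n}P(A_N'\cap A_{N'}')}=1.$$
On $A_N'$ the sum of the $X_n$ has modulus at least $(M-1)\ell$, and $M$ is arbitrary. $\square$

PROOF OF THEOREM 2.1. Under (i), $\max_{0\le i<N}\Psi(\varepsilon_i)=o(N^{1/s})$ a.s. Since $S_{N,p}=R_N+\mathcal JV_N$ and $s<4$, Lemma 5.5 and Proposition 5.8(b) give (ii), with $K$ a copy of $K_1$. Its covariance is identified in the next proof.

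Conversely, assume (ii) for some $s>2$, and let $\ell_N=\lceil N^{1/s}\rceil$. Fernique's theorem and the Borel–Cantelli lemma give
$$|K(\cdot,N+\ell_N)-K(\cdot,N)|_\infty=O\bigl(\sqrt{\ell_N\log N}\bigr)\quad\text{a.s.}$$
Thus $|S_{N+\ell_N,p}-S_{N,p}|_\infty=o(\ell_N)$ a.s. By Lemma 5.9, $\sum_NP(\Psi(\varepsilon)>M\ell_N)<\infty$ for some $M$, which is (i). $\square$

PROOF OF THEOREM 2.2. (a) Lemmas 5.4 and 5.5 give, for each $T$,
$$\Bigl\|\,\Bigl|S_{N,p}-\mathcal J\sum_{n\le N}(\chi_TW_n+\eta_n)\Bigr|_\infty\Bigr\|_2\le\sqrt N\bigl(CT^{-c}+o(1)\bigr).$$
Taking $T=1$ and using (5.5) proves the mean-square bound. Letting $N\to\infty$ and then $T\to\infty$, and using (5.14), shows that $\Gamma$ exists and is the covariance of $K_1$.

The strong approximation follows from Lemma 5.5 and Proposition 5.8(b) with $s=2$. For a Brownian motion $B$ in a separable Banach space, $\limsup\|B(N)\|/\sqrt{2N\log\log N}$ equals a.s. the supremum of the standard deviations of the norm-one linear functionals of $B(1)$ [Kuelbs and LePage (1973)]. In $C_0(\mathbb R)$ this gives the equality in (2.3), with a finite right side.

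Suppose that $\Gamma\equiv0$. Then $0=K_1*\psi_1=\mathcal JB_{\chi_1(W+\eta)}$. So for almost every $|t|\le1/2$ we have $D_W(t)+\eta(t,\varepsilon_0)^\circ=0$ a.s. Taking the conditional expectation given $\varepsilon_0$ shows that, for almost every small $t$,
$$\sum_j\Bigl(\frac{e^{\mathrm ita_j\varepsilon_0}}{g(a_jt)}-1-\mathrm ita_j\varepsilon_0\Bigr)=0\quad\text{a.s.}$$
Divide by $t^2$ and let $t\to0$ along a sequence. This gives $(1-\varepsilon_0^2)\sum a_j^2=0$, so $\varepsilon_0=\pm1$ and $g=\cos$.

The identity now reads $\sum_j(\tan a_jt-a_jt)=0$. Comparing Taylor coefficients gives $\sum_ja_j^k=0$ for every odd $k\ge3$. Letting $k\to\infty$ shows that the largest $|a_j|$ occurs equally often with each sign. Removing those terms and repeating, the same holds for every nonzero value. This contradicts the eventual positivity of $a_j$.

(b) Let $\ell_N=\lceil\sqrt{N\log\log N}\rceil$. If the hypothesis of Lemma 5.9 holds, the claim follows at once. Otherwise $\max_{0\le i<N}\Psi(\varepsilon_i)=O(\ell_N)$ a.s., and $E\Psi(\varepsilon)^s<\infty$ for all $s<2$, so that (5.2) holds. Proposition 5.8(a), the law of the iterated logarithm for $K_0$ and Lemma 5.5 then give
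$$S_{N,p}(x)=\sum_{n\le N}\mathcal J\eta_n(x)+O(\ell_N)\quad\text{a.s.}$$
By Strassen (1966), sums of iid variables with infinite variance, divided by $\ell_N$, are a.s. unbounded. It therefore suffices to find $x_0$ for which $\mathcal J\eta_1(x_0)$ has infinite variance.

Let $x_0$ maximize $f$. By Fourier inversion,
$$\mathcal J\eta(\cdot,z)(x_0)=\sum_{j<z^2}\vartheta(a_jz),\qquad\vartheta(v)=\int_0^v\bigl(f(x_0)-f(x_0-y)\bigr)\,dy.$$
The function $\vartheta$ has the sign of $v$ and is $O(|v|)$, and $|\vartheta(v)|\ge1$ when $|v|$ exceeds some $v_0$. For large $|z|$, by (2.2), at least $c\Psi(z)$ indices satisfy $a_j|z|>v_0$. All of them are below $z^2$, because $b>1/2$. The finitely many negative $a_j$ contribute $O(|z|)=o(\Psi(z))$. Hence $|\mathcal J\eta(\cdot,z)(x_0)|\ge c\Psi(z)$ for large $|z|$, and the variance is infinite. $\square$

PROOF OF THEOREM 3.1. We first record a bound that holds for every $\beta$ and every $p$ satisfying (2.1). For each $\gamma>0$ there is $\delta>0$ such that
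$$\sup_{|x-y|\le N^{-\gamma}}|K(x,N)-K(y,N)|=O(N^{1/2-\delta})\quad\text{a.s.}\tag{5.17}$$
Indeed, (5.5), (5.7) and (5.14) give $E|K(\cdot,1)-K(\cdot,1)*\psi_T|_\infty\le CT^{-c}$. The derivative of $K(\cdot,1)*\psi_T$ is bounded by $CT|K(\cdot,1)|_\infty$. Taking $T$ of order $N^{\gamma/2}$ bounds the mean of the left side of (5.17) by $N^{1/2}$ times a negative power of $N$. All moments of a Gaussian seminorm are comparable with its mean, so the Borel–Cantelli lemma gives (5.17).

Now Taylor's formula gives
$$N(\hat F_N(x)-F(x))=S_{N,1}(x+\bar X_N)+O(N\bar X_N^2),$$
uniformly in $x$. By (2.4), $\bar X_N=O(N^{1/2-\beta+\zeta})$ a.s. Since $2-2\beta<1/2$, Theorem 2.1 and (5.17) complete the proof. $\square$

PROOF OF THEOREM 4.1. All statements hold a.s. and uniformly in $y\in[y_0,y_1]$. By (2.4) and Theorem 2.2, the differences $H_N-F$, $H_N'-f$ and $F_N-F$ are uniformly $O(N^{-c})$. Thus $\tilde Q_N(y)$ exists and is unique for large $N$, and both $\tilde Q_N(y)$ and $Q_N(y)$ are within $O(N^{-c})$ of $Q(y)$.

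By Theorem 2.1, $F_N$ is within $o(N^{1/s-1})$ of the continuous function $H_N+K(\cdot,N)/N$. Its jumps are therefore of that order, and $F_N(Q_N(y))=y+o(N^{1/s-1})$. With (5.17), this gives
$$H_N(\tilde Q_N(y))-H_N(Q_N(y))=N^{-1}K(Q(y),N)+O(N^{-1/2-\delta}).$$
The left side equals $(f(Q(y))+O(N^{-c}))(\tilde Q_N(y)-Q_N(y))$. Since $|K(\cdot,N)|_\infty=O(\sqrt{N\log\log N})$, the theorem follows after decreasing $\delta$. $\square$

## REFERENCES

BERKES, I., HÖRMANN, S. and SCHAUER, J. (2009). Asymptotic results for the empirical process of stationary sequences. *Stochastic Process. Appl.* **119** 1298–1324.

BERKES, I., LIU, W. and WU, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* **42** 794–817.

BERKES, I. and PHILIPP, W. (1977). An almost sure invariance principle for the empirical distribution function of mixing random variables. *Z. Wahrsch. Verw. Gebiete* **41** 115–137.

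CSÖRGŐ, M. and KULIK, R. (2008). Reduction principles for quantile and Bahadur–Kiefer processes of long-range dependent linear sequences. *Probab. Theory Related Fields* **142** 339–366.

DEDECKER, J., MERLEVÈDE, F. and RIO, E. (2013). Strong approximation results for the empirical process of stationary sequences. *Ann. Probab.* **41** 3658–3696.

DEHLING, H. and TAQQU, M. S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. *Ann. Statist.* **17** 1767–1783.

ESSEEN, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9** 290–308.

GIRAITIS, L. and SURGAILIS, D. (2002). The reduction principle for the empirical process of a long memory linear process. In *Empirical Process Techniques for Dependent Data* 241–255. Birkhäuser, Boston.

HANNAN, E. J. (1973). Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete* **26** 157–170.

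HO, H.-C. and HSING, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. *Ann. Statist.* **24** 992–1024.

HO, H.-C. and HSING, T. (1997). Limit theorems for functionals of moving averages. *Ann. Probab.* **25** 1636–1669.

KALLENBERG, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

KOCHEN, S. and STONE, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8** 248–251.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

KOUL, H. L. and SURGAILIS, D. (2002). Asymptotic expansion of the empirical process of long memory moving averages. In *Empirical Process Techniques for Dependent Data* 213–239. Birkhäuser, Boston.

KUELBS, J. and LEPAGE, R. (1973). The law of the iterated logarithm for Brownian motion in a Banach space. *Trans. Amer. Math. Soc.* **185** 253–264.

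KULIK, R. (2009). Empirical process of long-range dependent sequences when parameters are estimated. *J. Statist. Plann. Inference* **139** 287–294.

MAJOR, P. (1976). The approximation of partial sums of independent RV's. *Z. Wahrsch. Verw. Gebiete* **35** 213–220.

STRASSEN, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **3** 211–226.

STRASSEN, V. (1966). A converse to the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **4** 265–268.

SURGAILIS, D. (2004). Stable limits of sums of bounded functions of long-memory moving averages with finite variance. *Bernoulli* **10** 327–355.

WU, W. B. (2003). Empirical processes of long-memory sequences. *Bernoulli* **9** 809–831.

WU, W. B. (2007). Strong invariance principles for dependent random variables. *Ann. Probab.* **35** 2294–2320.
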